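# How Many Contextual Bandits Can One Representation Learner Solve with Constant Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of representation learning with constant regret in stochastic contextual bandits. Every reward function has a realizable representation with the HLS spectral property. BanditSRL (Tirinzoni et al., 2022) attains constant regret when its class contains such a representation and satisfies a misspecification assumption, which its authors propose to weaken. We determine how much any weakening can gain. Draw the mean rewards of $n$ contexts and $K$ actions uniformly at random. The assumptions of BanditSRL then hold with probability zero, for every class. We prove that the largest probability with which any algorithm has constant expected regret is $\Theta(n^{-3/2})$, uniformly in $K$. More generally, suppose that all gaps are at least $\Delta\le 1/(10K)$ and that linear regret is tolerated on a fraction $\alpha\ge e^{-cn}$ of the problems. The largest fraction with constant regret is then
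$$\Theta\Big(\frac{K\Delta+1/n}{\sqrt n}\;\alpha\sqrt{\log(e/\alpha)}\Big).$$
The bound $O(n^{-3/2})$ extends to correlated Gaussian priors and to all regrets of order $o(\log T)$.

## 1 Introduction

The regret of a linear contextual bandit algorithm depends on its features. If the features of the optimal actions span the feature space, a property called HLS, then playing optimally reveals the whole reward function and the regret stays bounded [2, 3]. Tirinzoni et al. [1] showed that such features can be learned online. Their algorithm, BanditSRL, searches a class $\Phi$ for a realizable HLS representation and has a regret bound that is independent of the horizon. They also apply the method to neural networks.

Good representations always exist [2], so it is tempting to enlarge $\Phi$ until it contains one for most reward functions. The obstacle is the misspecification assumption of [1], which requires every policy to expose every non-realizable representation. Weakening this assumption is the first direction listed in the conclusion of [1]. Later work [4] gives instance-wise conditions for sub-logarithmic regret with a given class. It does not say how large the set of such instances can be for the best class.

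In this paper we measure that set. The *coverage* of an algorithm is the prior probability of the reward functions on which it has constant regret. A bound on the coverage of all algorithms applies to every class, representation loss and misspecification assumption. Our contributions are the following.

1. We prove that every algorithm has coverage $O(n^{-3/2})$ under the uniform prior on problems with $n$ contexts. The same bound holds for sub-logarithmic regret. This gives a Lai–Robbins-type lower bound on most problems with no consistency assumption.
2. We show that this rate is attained. The optimal coverage is thus only polynomially small, although exploration must stop in all $n$ contexts.
3. We determine, up to universal constants, the trade-off between the fraction of problems with constant regret and the fraction with linear regret, including its dependence on the minimum gap.

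## 2 Preliminaries

There are $n$ contexts and $K\ge2$ actions. Contexts $x_t$ are drawn i.i.d. from a full-support distribution $\rho$. Playing $a_t$ yields a Bernoulli reward with mean $\mu(x_t,a_t)\in(0,1)$. Our impossibility results also allow unit-variance Gaussian rewards with real means. We call $\mu$ a *table* and $\mu(x,\cdot)$ a *row*.

For a policy $\pi:[n]\to[K]$, let $\mu_\pi=(\mu(x,\pi(x)))_{x\in[n]}$ and $V_\mu(\pi)=\sum_x\rho(x)\mu(x,\pi(x))$. We consider priors under which the optimal policy $\pi^\star_\mu$ is almost surely unique. The minimum gap $\Delta_\mu$ is the smallest difference between the two largest entries of a row. The expected regret is
$$r_T(\mu)=\mathbb E_\mu\sum_{t=1}^T\big(\mu(x_t,\pi^\star_\mu(x_t))-\mu(x_t,a_t)\big).$$

A representation $\phi:[n]\times[K]\to\mathbb R^{d_\phi}$ comes with a parameter ball $\mathcal B_\phi$. It is *realizable* if $\mu=\phi^{\mathsf T}\theta$ for some $\theta\in\mathcal B_\phi$. It is *HLS* if the vectors $\phi(x,\pi^\star_\mu(x))$ span $\mathbb R^{d_\phi}$. For example, the scalar feature $\phi=\mu$ has both properties when the means are positive. The constant-regret theorem of [1] requires the next two conditions, among others.

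**Assumption 1 (Good representation).** Some $\phi\in\Phi$ is realizable and HLS.

**Assumption 2 (Misspecification).** Every non-realizable $\phi\in\Phi$ satisfies
$$\min_{\theta\in\mathcal B_\phi}\min_\pi\ \mathbb E_{x\sim\rho}\big[(\phi(x,\pi(x))^{\mathsf T}\theta-\mu(x,\pi(x)))^2\big]>0.$$

**Proposition 2.1.** *For any class $\Phi$, finite or infinite, every Borel set of tables satisfying Asm. 1–2 has Lebesgue measure zero.*

We impose neither assumption. An algorithm $\mathfrak A$ may be randomized and may know $\rho$ and the prior $\mathsf P$. It runs without knowing the horizon.

**Definition 2.1 (Coverage and failure mass).** Let $\mathcal C=\{\mu:\sup_Tr_T(\mu)<\infty\}$ and $\mathcal L=\{\mu:\liminf_T r_T(\mu)/T>0\}$. The *coverage* of $\mathfrak A$ is $p=\mathsf P(\mathcal C)$ and its *failure mass* is $\ell=\mathsf P(\mathcal L)$. We write $p^\star(\alpha)$ for the supremum of $p$ over all algorithms with $\ell\le\alpha$.

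We use expected regret, as in the variant noted in [1, Sec. 4.1]. Constant regret with a fixed probability $1-\delta$ is possible on every table without any representation [5].

Our main prior, $\mathsf P_\Delta$, is uniform on $\{\mu\in(0,1)^{n\times K}:\Delta_\mu\ge\Delta\}$. We also set
$$\Psi(q)=q\sqrt{\log(e/q)},\qquad\Psi(0)=0.$$
On $(0,1]$, the function $\Psi$ is increasing and concave, and $\Psi(q)/q$ is decreasing.

**Related work.** An algorithm with subpolynomial regret on every table has at least logarithmic regret on every table [6], and hence zero coverage. For a given reward class, bounded or sub-logarithmic regret was studied in [2, 3, 7]. The closest work is [4], which derives the instance-optimal logarithmic coefficient for a given set of representations. The obstruction in these works is a pair of tables that agree along a policy that is optimal for only one of them. Slivkins et al. [8] call the table for which it is optimal a *decoy* for the other, and use decoys to characterize the failure of the greedy algorithm. We start from the same obstruction and ask how much volume a set without decoys can have. We know of no earlier bound on this volume.

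Bounded regret from a known reward threshold goes back to Lai and Robbins (see [9]) and underlies satisficing bandits [10, 11]. Our algorithm uses this idea, with phases similar to those of [11]. What is new is that one threshold on the policy value is optimal, up to constants, among all forms of prior knowledge.

The exponent $3/2$ also appears in the Erdős–Moser problem [12] and for antichains that are error-correcting codes [13]. Our proof does not use these results. Here the relation between tables is not transitive, and no distance condition is given. One step is the standard proof of the level-1 inequality [14].

## 3 A Value Test for Constant Regret

We introduce Settle, which attains the optimal coverage when $\rho$ is uniform.

> **Algorithm 1: Settle.** Input: a threshold $\tau\in(0,1)$. For phases $k=1,2,\dots$:
>
> 1. In each observed context, play an action not yet tried there in this phase (any action if none is left), until all $nK$ pairs have been tried. Record the first reward of each pair.
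> 2. Let $\hat\mu_k$ average the $k$ recorded rewards of each pair. Let $\hat\pi_k$ be a greedy policy for $\hat\mu_k$, and let $\hat\Delta_k\ge0$ be its minimum gap. Play $\hat\pi_k$ for $N_k=\lceil\exp(k\hat\Delta_k^2/2)\rceil$ rounds.
> 3. Keep playing $\hat\pi_k$ until the average reward collected in this step falls below $\tau$.

**The waiting period (line 2).** The lengths $N_k$ grow exponentially once the gaps are estimated well. This keeps exploration logarithmic when no policy reaches the threshold.

**The value test (line 3).** A policy with value below $\tau$ is dropped in finite expected time. A policy with value above $\tau$ has a positive chance of being kept forever.

**Proposition 3.1.** *Let $\rho$ be uniform, $\xi_+=V_\mu(\pi^\star_\mu)-\tau$ and $\xi_-=\tau-\max_{\pi\ne\pi^\star_\mu}V_\mu(\pi)$. If $\xi_->0$, then Settle has $r_T(\mu)=O(\log T)$. If also $\xi_+>0$, then*
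$$\sup_Tr_T(\mu)\le\frac{7n^3K^2}{\Delta_\mu^2\,\min(\xi_+,\xi_-)}.$$

**Comparison to BanditSRL.** View the tables with $\xi_+,\xi_->0$ as scalar HLS representations with the parameter fixed to $1$. If the true table is among them, then every member with a wrong greedy policy overestimates the value of that policy. Settle needs only this one detectable error, whereas Asm. 2 asks for an error along every policy.

## 4 Theoretical Guarantees

All proofs are in the appendix.

### 4.1 The Optimal Coverage

**Theorem 4.1.** *There are universal constants $c_0,c,C>0$ such that the following holds. Let $n\ge1$, $K\ge2$ and $0\le\Delta\le1/(10K)$. Let $\rho$ be uniform and let the prior be $\mathsf P_\Delta$. For every $\alpha\in[e^{-c_0n},1]$,*
$$c\,\varepsilon\,\Psi(\alpha)\le p^\star(\alpha)\le C\,\varepsilon\,\Psi(\alpha),\qquad\text{where }\ \varepsilon=\frac{K\Delta+1/n}{\sqrt n}.$$
*The left inequality is attained by Settle, with regret $O(\log T)$ outside a set of mass at most $\alpha$. The right inequality holds for every full-support $\rho$.*

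Taking $\alpha=1$ places no restriction on the algorithm. The best coverage is then $\Theta(n^{-3/2})$ without a gap condition, and $\Theta(n^{-1/2})$ when $K\Delta$ is a positive constant.

For smaller $\alpha$, the theorem gives the price of constant regret. With $\Delta=0$ and failure mass $\ell\ge e^{-c_0n}$, the tables with linear regret outweigh those with constant regret by a factor $\Omega(n^{3/2}/\sqrt{\log(e/\ell)})$.

| Source of the guarantee | Mass covered under $\mathsf P_0$ |
|---|---|
| Asm. 1–2, with any class $\Phi$ | $0$ |
| A separating threshold in each context | at most $2^{-n}$ |
| Settle | $\Omega(n^{-3/2})$ |
| Any algorithm | $O(n^{-3/2})$ |

*Table 1. For the second line, a fixed threshold separates the best action of a row from the others with probability at most $(1-1/K)^{K-1}\le1/2$.*

### 4.2 Additional Results

**General priors.** The impossibility result only needs many contexts in which independent noise decides between two actions. Let $Q(\gamma)=\{z\in(0,1)^2:|z(1)-z(2)|\ge\gamma\}$.

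**Definition 4.1 (Contested prior).** A random row is a *$\gamma$-duel* if:

- two fixed actions have means $g(z(1))$ and $g(z(2))$, where $g$ is strictly increasing and $z$ is uniform on $Q(\gamma')$ for some $\gamma'\le\gamma$;
- the other actions have deterministic means below all values of $g$.

A prior is *$(m,\gamma,\eta)$-contested* if it is a mixture in which components of total weight at least $1-\eta$ consist of $m$ independent $\gamma$-duels and $n-m$ deterministic rows.

**Theorem 4.2.** *Let the prior be $(m,\gamma,\eta)$-contested with $m\ge1$ and $\gamma\le1/10$. With $C_1=2\cdot10^8$, every algorithm satisfies*
$$p\le C_1\frac{\gamma+1/m}{\sqrt m}\,\Psi(p+\ell)+2e^{-m/200}+\eta.$$
*This remains true if $\mathcal C$ is replaced by $\{r_T=o(\log T)\}$ and $\mathcal L$ by $\{r_T\ge T^{1-o(1)}\}$.*

**Corollary 4.3 (Logarithmic regret without consistency).** *Under either prior below, every algorithm has $\limsup_Tr_T(\mu)/\log T>0$ with prior probability at least $1-Cn^{-3/2}$.*

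*(a) The rows are independent, and the entries of each row are i.i.d. from an atomless law that may depend on the row. Mixtures of such priors are allowed. Here $C$ is universal.*

*(b) The table is Gaussian, with entrywise means in $[-b_1,b_1]$ and covariance eigenvalues in $[b_0^2,b_1^2]$, where $b_0>0$. Here $C$ depends only on $K$ and $b_1/b_0$.*

Part (b) includes any fixed bounded table, such as an exactly linear HLS model, perturbed by independent Gaussian noise of fixed variance.

**The underlying inequality.** A *test* is a family of Borel sets $A_\pi$, one for each policy. It *accepts* $\pi$ at the table $\mu$ if $\mu_\pi\in A_\pi$. An algorithm with constant regret defines a test, which records the observations on which it is willing to stop exploring. Constant regret requires the optimal policy to be the only one accepted.

**Theorem 4.4.** *Consider a table with two actions and $m$ independent rows, where row $j$ is uniform on $Q(\gamma_j)$ and $\gamma_j\le\gamma\le1/10$. For any test, let $q_0$ be the probability that some policy is accepted. Let $p_0$ be the probability that the optimal policy is accepted and no other is. Then*
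$$p_0\le C_1\frac{\gamma+1/m}{\sqrt m}\,\Psi(q_0)+2e^{-m/200}.$$

The test need not be monotone. It may, for instance, use error-correcting codes on the action names or on the digits of the means.

The proof relaxes the uniqueness requirement one context at a time, producing probabilities $p_0\le p_1\le\cdots$. When $\gamma=0$, a typical step decreases $1/p_k$ by $\Omega(\sqrt m/\Psi(q_0))$. There are $\Omega(m)$ such steps, which gives the exponent $3/2$.

## 5 Conclusion

We determined the largest fraction of contextual bandit problems on which one algorithm can have constant regret, and the amount of linear regret this forces elsewhere. Under the uniform prior, replacing the assumptions of BanditSRL can raise the guaranteed coverage from zero to order $n^{-3/2}$, and no further.

The results are asymptotic in $T$, and we have not optimized the constants. They do not restrict priors supported on an exactly low-dimensional HLS model. A natural next question is the optimal coverage when the prior has low rank but the HLS property fails.

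# Appendix

## A Notation

We write $|G|$ for Lebesgue measure and $t_+=\max(t,0)$. For $b\in\{1,2\}$, the other action is $\bar b$.

A row $z$ that is uniform on $Q(\gamma')$, with $\gamma'\le1/10$, is described by its better action $a$, its larger value $v=z(a)$ and its smaller value $u=z(\bar a)$. Its density is $\beta=(1-\gamma')^{-2}\in[1,5/4]$. We use the intervals
$$Z_1=[0.2,0.4],\qquad Z_2=[0.5,0.7],\qquad Z_3=[0.8,1].$$
Points in different intervals are at least $1/10$ apart. The row is *central* if $u\in Z_1$ and $v\in Z_2$. This has probability at least $2/25$.

## B Analysis of Tests

### B.1 A single context

**Lemma B.1.** *Let $z$ be uniform on $Q(\gamma')$ with $\gamma'\le\gamma\le1/10$. For Borel sets $G_b\subseteq B_b\subseteq[0,1]$, $b\in\{1,2\}$, define*
$$\begin{aligned}
\sigma&=\mathbb P(z\text{ central},\ v\in G_a,\ u\notin B_{\bar a}),& I&=\mathbb P\big(u\ge\tfrac15,\ \mathbf 1\{v\in B_a\}\ne\mathbf 1\{u\in B_{\bar a}\}\big),\\
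D&=\mathbb P(v\in G_a,\ u\in B_{\bar a}),& H&=\mathbb P(v\notin B_a,\ u\in G_{\bar a}),\\
J&=\mathbb P(v\notin B_a,\ u\in B_{\bar a}).
\end{aligned}$$
*Then:*

*(i) $\sigma\le I$;*

*(ii) $\sigma\le50\gamma I+5\sqrt{I(D+H)}$;*

*(iii) $I\le2J+\mathbb E[\psi(v)\mathbf 1\{v\in B_a\}]$, where $\psi:[0,1]\to[-7,1]$ depends only on $\gamma'$ and satisfies $\mathbb E\psi(v)=0$.*

*Proof.* Part (i) is an inclusion of events.

For (ii), fix $b$, and let $G=G_b\cap Z_2$ and $w=|G|$. Let $\sigma_b$ be the contribution of $\{a=b\}$ to $\sigma$. Then $\sigma_b\le\beta w/5\le w/4$. Define
$$E_b=\int_{B_{\bar b}}|G\cap[t+\gamma,1]|\,dt+\int_{[0,1]\setminus B_{\bar b}}|G\cap[0,t-\gamma]|\,dt.$$
Since $\beta\ge1$, the first integral is at most the contribution of $\{a=b\}$ to $D$. The second is at most the contribution of $\{a=\bar b\}$ to $H$. Hence $E_1+E_2\le D+H$.

*Case 1: $|Z_1\cap B_{\bar b}|\ge1/10$ or $|Z_3\setminus B_{\bar b}|\ge1/10$.* Then $E_b\ge w/10$, so $\sigma_b\le\frac52E_b$. Together with (i), this gives $\sigma_b\le\sqrt{\frac52IE_b}$.

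*Case 2: otherwise.* Both $Z_1\setminus B_{\bar b}$ and $Z_3\cap B_{\bar b}$ have measure at least $1/10$. Consider any value $z(b)\in Z_2$. If it lies in $B_b$, pair it with $z(\bar b)$ in the first set. If not, pair it with $z(\bar b)$ in the second. Almost all these pairs lie in $Q(\gamma')$ and belong to the event defining $I$. Thus $I\ge1/50$.

Next let $f(t)=|G\cap[0,t]|$. Both integrands in $E_b$ are at least $(\min\{f(t),w-f(t)\}-\gamma)_+$. The map $f$ sends Lebesgue measure on $G$ to Lebesgue measure on $[0,w]$. Integrating over $t\in G$ gives
$$E_b\ge\int_0^w(\min\{s,w-s\}-\gamma)_+\,ds=(w/2-\gamma)_+^2.$$
Using $50I\ge1$, we obtain
$$\sigma_b\le\frac w4\le\frac\gamma2+\frac{\sqrt{E_b}}2\le25\gamma I+\sqrt{\tfrac{25}2IE_b}.$$
The last bound on $\sigma_b$ also holds in Case 1. Summing over $b$ and using $\sqrt{E_1}+\sqrt{E_2}\le\sqrt{2(D+H)}$ proves (ii).

For (iii), let $X=\mathbf 1\{v\in B_a\}$ and $Y=\mathbf 1\{u\in B_{\bar a}\}$. Since $|X-Y|=(X-Y)+2(1-X)Y$,
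$$I\le2J+\mathbb E\big[(X-Y)\mathbf 1\{u\ge\tfrac15\}\big].$$
Integrating out the other entry of the row, the last expectation equals
$$\beta\sum_b\int_{B_b\cap[1/5,1]}\Big((t-\gamma'-\tfrac15)_+-(1-\gamma'-t)_+\Big)\,dt.$$
The pair $(a,v)$ has density $\beta(t-\gamma')_+$ at $(b,t)$. The expression is therefore $\mathbb E[\psi(v)X]$, with
$$\psi(t)=\frac{(t-\gamma'-\frac15)_+-(1-\gamma'-t)_+}{t-\gamma'}\quad\text{for }t\ge\tfrac15,\qquad\psi(t)=0\quad\text{otherwise}.$$
We have $1\ge\psi\ge-(0.8-\gamma')/(0.2-\gamma')\ge-7$. Taking $B_1=B_2=[0,1]$ in the same identity gives $\mathbb E\psi(v)=0$. ∎

### B.2 Relaxing one context at a time

We work in the setting of Thm. 4.4. Independently of the table, draw a uniformly random order $j_1,\dots,j_m$ of the contexts. Give each context an independent label, *free* or *closed*, with equal probabilities.

At stage $k$, the *mode* of each of $j_1,\dots,j_k$ is its label, and the mode of every other context is *strict*. A policy is *live* at stage $k$ if it is accepted and plays the better action in every closed context. Define
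$$U_k=\{\text{some policy is live}\},$$
$$S_k=U_k\cap\{\text{every live policy plays the better action in every strict context}\}.$$
Let $q_k=\mathbb P(U_k)$ and $p_k=\mathbb P(S_k)$. At $k=0$ these are the quantities in the theorem.

Fix $k<m$ and put $j=j_{k+1}$. Condition on the order, the stage-$k$ modes and all rows except row $j$. Let $\Pi(b,t)$ be the set of policies with $\pi(j)=b$ that would be live at stage $k$ if $z_j(b)=t$. This set does not depend on $z_j(\bar b)$, because $j$ is strict and the test reads only a policy's own entries. Set
$$B_b=\{t:\Pi(b,t)\ne\emptyset\}.$$
Let $G_b$ consist of those $t\in B_b$ for which every policy in $\Pi(b,t)$ plays the better action in all strict contexts other than $j$.

Apply Lemma B.1 to row $j$ with these sets. Let $\sigma_k,I_k,D_k,H_k,J_k$ be the expectations of its five quantities over the conditioning.

**Lemma B.2.** *We have $\sigma_k=\mathbb P(S_k,\ \text{row }j_{k+1}\text{ is central})$, and*
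$$p_{k+1}-p_k\ge\tfrac12(D_k+H_k),\qquad q_k-q_{k+1}=\tfrac12J_k.$$

*Proof.* Write row $j$ as $(a,v,u)$. The live policies at stage $k$ form the set $\Pi(a,v)\cup\Pi(\bar a,u)$. Hence
$$S_k=\{v\in G_a,\ u\notin B_{\bar a}\},\qquad U_k=\{v\in B_a\}\cup\{u\in B_{\bar a}\},$$
which gives the formula for $\sigma_k$.

If $j$ becomes closed, only $\Pi(a,v)$ stays live. Then $S_{k+1}=\{v\in G_a\}$ and $U_{k+1}=\{v\in B_a\}$. The conditional probability of the first event rises by $D$, and that of the second falls by $J$.

If $j$ becomes free, the live policies do not change, so $U_{k+1}=U_k$. The event $S_{k+1}$ contains $S_k$ and the disjoint event $\{v\notin B_a,\ u\in G_{\bar a}\}$, which has conditional probability $H$.

Averaging the two cases proves the lemma. ∎

**Lemma B.3.** *For $1\le N\le m$, we have $\sum_{k<N}I_k\le28\sqrt N\,\Psi(q_0)$.*

*Proof.* Let $\psi_i$ be the function from Lemma B.1(iii) for row $i$, and let $v_i$ be the larger value of that row. The label of $j=j_{k+1}$ is independent of everything else, and $U_{k+1}=\{v\in B_a\}$ when that label is closed. Therefore
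$$I_k\le4(q_k-q_{k+1})+2\,\mathbb E\big[\psi_j(v_j)\mathbf 1\{j\text{ closed}\}\mathbf 1_{U_{k+1}}\big].$$

The table and the stage-$(k+1)$ modes determine $U_{k+1}$. Given them, $j$ is uniform among the $k+1$ non-strict contexts. The last expectation thus equals $\mathbb E[M\mathbf 1_{U_{k+1}}]/(k+1)$, where $M=\sum_i\psi_i(v_i)$ and the sum runs over the contexts closed at stage $k+1$.

Given the modes, $M$ is a sum of at most $k+1$ independent centered variables in $[-7,1]$. Hoeffding's lemma gives $\mathbb Ee^{\lambda M}\le e^{8(k+1)\lambda^2}$. If $q_{k+1}>0$, Jensen's inequality yields, for every $\lambda>0$,
$$\lambda\,\mathbb E[M\mid U_{k+1}]\le\log(1/q_{k+1})+8(k+1)\lambda^2.$$
Optimizing over $\lambda$ and using $q_{k+1}\le q_0$, we get $\mathbb E[M\mathbf 1_{U_{k+1}}]\le\sqrt{32(k+1)}\,\Psi(q_0)$. This also holds if $q_{k+1}=0$. Hence
$$I_k\le4(q_k-q_{k+1})+\frac{12\,\Psi(q_0)}{\sqrt{k+1}}.$$
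The sum over $k<N$ is at most $4q_0+24\sqrt N\,\Psi(q_0)$, and $q_0\le\Psi(q_0)$. ∎

### B.3 Proof of Theorem 4.4

Let $N=\lceil m/2\rceil$ and $\iota=56\Psi(q_0)/\sqrt N\le80\Psi(q_0)/\sqrt m$. We may assume
$$p_0>2e^{-m/200}\qquad\text{and}\qquad p_0>5000\gamma\iota,\tag{1}$$
since otherwise the claim holds. By Lemma B.2, the sequence $p_k$ is non-decreasing.

At any stage $k<N$ there are at least $m/2$ strict contexts. By the Chernoff bound, at least a fraction $1/25$ of them have central rows, except with probability $e^{-m/200}$. Given the table and the stage-$k$ modes, $j_{k+1}$ is uniform among the strict contexts. Thus
$$\sigma_k\ge\frac{p_k-e^{-m/200}}{25}\ge\frac{p_k}{50}.$$

By Lemma B.3, at least $N/2$ indices $k<N$ have $I_k\le\iota$. Fix such an index. Lemma B.1(i)–(ii), the Cauchy–Schwarz inequality and Lemma B.2 give
$$p_k\le50\iota,\qquad p_k\le2500\gamma\iota+250\sqrt{2\iota(p_{k+1}-p_k)}.$$
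By (1), $2500\gamma\iota\le p_k/2$. Hence $p_{k+1}\ge p_k+p_k^2/(500000\,\iota)$, and so
$$\frac1{p_k}-\frac1{p_{k+1}}\ge\frac1{500000\,\iota+p_k}\ge\frac1{500050\,\iota}.$$
At the remaining indices the left side is non-negative. Summing over $k<N$ gives $1/p_0\ge N/(1000100\,\iota)$. Therefore $p_0\le C_1m^{-3/2}\Psi(q_0)$. ∎

## C From Algorithms to Tests

The next lemma is the usual change of measure [6].

**Lemma C.1.** *Let $\pi$ be the unique optimal policy of $\mu$. Suppose that $\mu'_\pi=\mu_\pi$ and that $\pi$ is not optimal for $\mu'$. If $r_T(\mu)=O(1)$, then $\liminf_T r_T(\mu')/T>0$. If $r_T(\mu)=o(\log T)$, then $r_T(\mu')\ge T^{1-o(1)}$.*

*Proof.* Constants in this proof may depend on $\mu$, $\mu'$ and $\rho$. Under $\mu$, the expected number of rounds up to $T$ with $a_t\ne\pi(x_t)$ is at most $r_T(\mu)/\Delta_\mu$. The reward laws of the two tables agree in all other rounds. By the chain rule, the laws of the first $T$ rounds satisfy $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})\le c_1r_T(\mu)$.

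Choose $x$ such that $\pi(x)$ is suboptimal for $\mu'$. Let $\mathcal E$ be the event that $(x,\pi(x))$ is played at least $\rho(x)T/2$ times. If $\mathcal E$ fails, then either $x$ appears fewer than $3\rho(x)T/4$ times or the algorithm deviates from $\pi$ more than $\rho(x)T/4$ times. The inequalities of Chebyshev and Markov give $\mathbb P_\mu(\mathcal E^c)\le c_2(1+r_T(\mu))/T$.

The Bretagnolle–Huber inequality [15, Thm. 14.2] states that $\mathbb P_\mu(\mathcal E^c)+\mathbb P_{\mu'}(\mathcal E)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'}))$. Hence, for some $c_3>0$,
$$r_T(\mu')\ge c_3T\,\mathbb P_{\mu'}(\mathcal E)\ge c_3\Big(\tfrac T2e^{-c_1r_T(\mu)}-c_2(1+r_T(\mu))\Big).$$
Both claims follow. ∎

**Proof of Theorem 4.2.** The argument is the same for both versions of $(\mathcal C,\mathcal L)$. In each version the two sets are Borel and disjoint. Put $\kappa=C_1(\gamma+1/m)/\sqrt m$ and $\eta'=\eta+2e^{-m/200}$.

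Let $\mathcal S\subseteq\mathcal C$ be a compact set of tables with unique optimal policies. The optimal policy is locally constant on $\mathcal S$, so the sets
$$A_\pi=\{\mu_\pi:\mu\in\mathcal S,\ \pi^\star_\mu=\pi\}$$
are compact and form a test. Let $p'$ be the prior probability that exactly the optimal policy is accepted. Let $\ell'$ be the prior probability that some suboptimal policy is accepted.

By Lemma C.1, a table at which a suboptimal policy is accepted lies in $\mathcal L$. Therefore $\ell'\le\ell$ and $p'\ge\mathsf P(\mathcal S)$. Some policy is accepted with probability $p'+\ell'$.

Condition on a mixture component with $m$ duels. Keep only the policies that play optimally in the deterministic rows and play one of the two competing actions in each duel. Acceptance of such a policy depends only on its own entries $z_j(\pi(j))$, so we obtain a test as in Thm. 4.4. This restriction cannot decrease the probability that exactly the optimal policy is accepted. Nor can it increase the probability that some policy is accepted.

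Apply Thm. 4.4 and average over the components. Since $\Psi$ is increasing and concave,
$$p'\le\kappa\Psi(p'+\ell')+\eta'.$$
The function $t\mapsto(\kappa\Psi(t+\ell')+\eta')/t$ is decreasing on $(0,p']$. The inequality therefore also holds with $\mathsf P(\mathcal S)$ in place of $p'$, and this gives $\mathsf P(\mathcal S)\le\kappa\Psi(p+\ell)+\eta'$. By inner regularity, $\mathsf P(\mathcal S)$ can be taken arbitrarily close to $p$. ∎

## D Analysis of Settle

### D.1 Proof of Proposition 3.1

**The value test.** During line 3, the partial sums $X_t$ of the rewards minus $\tau$ form a random walk. Its increments lie in $[-1,1]$ and have mean $V_\mu(\hat\pi_k)-\tau$. The step ends at the first time $\nu$ with $X_\nu<0$.

If $\hat\pi_k\ne\pi^\star_\mu$, Wald's identity gives $-1\le\mathbb EX_{\nu\wedge t}\le-\xi_-\mathbb E[\nu\wedge t]$. Hence $\mathbb E\nu\le1/\xi_-$.

If $\hat\pi_k=\pi^\star_\mu$ and $\xi_+>0$, let $X_t^*=\max_{0\le s\le t}X_s$ for the unstopped walk. By time reversal,
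$$\mathbb P(\nu>t)=\mathbb P(X_t=X_t^*)\ge\mathbb E[X_t^*-X_{t-1}^*].$$
The average of the right side over $1\le t\le T$ is at least $\mathbb EX_T/T=\xi_+$. Thus $\mathbb P(\nu=\infty)\ge\xi_+$.

**Wrong policies.** Draw all recorded rewards in advance, so that $\hat\mu_k$ is defined for every $k$. For a suboptimal pair $(x,a)$, let $Y=\hat\mu_k(x,a)-\hat\mu_k(x,\pi^\star_\mu(x))$. Hoeffding's inequality gives
$$\mathbb P(Y\ge t)\le e^{-k(t+\Delta_\mu)^2}\qquad\text{for }t\ge-\Delta_\mu.\tag{2}$$
In particular,
$$\mathbb E\big[e^{kY^2/2}\mathbf 1\{Y\ge0\}\big]\le e^{-k\Delta_\mu^2}\Big(1+\int_1^\infty y^{-2}\,dy\Big)=2e^{-k\Delta_\mu^2}.$$
If $\hat\pi_k\ne\pi^\star_\mu$, then $Y\ge\hat\Delta_k\ge0$ for some suboptimal pair. Therefore
$$\mathbb P(\hat\pi_k\ne\pi^\star_\mu)\le nKe^{-k\Delta_\mu^2},\qquad\mathbb E\big[N_k\mathbf 1\{\hat\pi_k\ne\pi^\star_\mu\}\big]\le4nKe^{-k\Delta_\mu^2}.$$
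Summing over $k$, lines 2 and 3 cost at most $nK(4+1/\xi_-)/\Delta_\mu^2$ in expected regret.

**Exploration.** Each round of line 1 tries a new pair with probability at least $1/n$. Each execution of that line thus has conditional expected length at most $n^2K$. It remains to count the phases.

Suppose $\xi_+>0$. In expectation, at most $1/\xi_+$ phases use the optimal policy and at most $nK/\Delta_\mu^2$ use another. The total regret is at most
$$n^2K\Big(\frac1{\xi_+}+\frac{nK}{\Delta_\mu^2}\Big)+\frac{nK(4+1/\xi_-)}{\Delta_\mu^2},$$
which implies the stated bound.

In general, (2) shows that the expected number of phases with $\hat\Delta_k<\Delta_\mu/2$ is at most $4nK/\Delta_\mu^2$. Any other phase with $k\ge8\log(T)/\Delta_\mu^2$ lasts at least $T$ rounds. The expected number of phases started by time $T$ is therefore at most $1+(8\log T+4nK)/\Delta_\mu^2$. ∎

### D.2 Choosing the threshold

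**Lemma D.1.** *In the setting of Thm. 4.1, let $q\in[e^{-n},1/2]$. For some $\tau$, Settle has coverage at least $\varepsilon\Psi(q)/192$ and regret $O(\log T)$ outside a set of mass at most $q$.*

*Proof.* Subtract $\Delta$ from the largest entry of a row. Up to null sets, this maps the rows with gap at least $\Delta$ bijectively onto $(0,1-\Delta)^K$ and preserves volume. These rows therefore have volume $(1-\Delta)^K$. Moreover, under $\mathsf P_\Delta$,
$$n\big(1-V_\mu(\pi^\star_\mu)\big)=(1-\Delta)W,$$
where $W$ is a sum of $n$ independent $\mathrm{Beta}(1,K)$ variables.

Let $F$ be the distribution function of $W$. Define $s$, $\Delta'$ and $\tau$ by
$$F(s)=q,\qquad1-\Delta'=(1-\Delta)\Big(1-\frac1{nK}\Big),\qquad\tau=1-\frac{(1-\Delta')s}n.$$
If $\xi_-\le0$, then $V_\mu(\pi^\star_\mu)>\tau$, which forces $W<s$. This has probability at most $q$, so Prop. 3.1 gives the claim about logarithmic regret.

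The event $\{\Delta_\mu\ge\Delta'\}$ has probability $(1-1/(nK))^{nK}\ge1/4$. Given this event, the prior is $\mathsf P_{\Delta'}$, and $n\xi_+=(1-\Delta')(s-W')$ with $W'$ distributed as $W$. If $W'\in(s-\Delta',s)$, then $0<n\xi_+<\Delta_\mu$. Since $\xi_++\xi_-=\Delta_\mu/n$, both margins are then positive. Thus
$$p\ge\tfrac14\big(F(s)-F(s-\Delta')\big).\tag{3}$$

Each summand of $W$ is non-negative, with variance at most $1/K^2$ and second moment at most $2/K^2$. By Chebyshev's inequality, $F(s_1)\ge3/4$ at $s_1=\mathbb EW+2\sqrt n/K$. The Chernoff method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $F(\mathbb EW-t)\le e^{-t^2K^2/(4n)}$ for $t\ge0$. Hence
$$0<s_1-s\le\frac{2\sqrt n}K\Big(1+\sqrt{\log(1/q)}\Big).$$

Let $L=\log(e/q)$. For $q\le1/2$ we have $\log(3/(4q))\ge0.239L$ and $1+\sqrt{L-1}\le\sqrt{2L}$. The slope of the chord of $\log F$ on $[s,s_1]$ is therefore at least $\frac K{12}\sqrt{L/n}$.

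The $\mathrm{Beta}(1,K)$ density is log-concave. Convolutions and distribution functions of log-concave densities are log-concave [16], so $\log F$ is concave. Since $K\Delta'\ge\frac12(K\Delta+1/n)$, it follows that
$$F(s-\Delta')\le q\,e^{-y},\qquad\text{where }\ y=\varepsilon\sqrt L/24.$$
Here $y\le1$, because $L\le n+1$ and $\varepsilon\le1.1/\sqrt n$. By (3), $p\ge qy/8=\varepsilon\Psi(q)/192$. ∎

## E Proof of the Main Results

**Proof of Theorem 4.1.** The left inequality follows from Lemma D.1 with $q=\min(\alpha,1/2)$, since $\Psi(q)\ge\Psi(\alpha)/2$. This requires only $c_0\le1$.

For the right inequality, note that the rows of $\mathsf P_\Delta$ are independent. In each row, condition on the unordered pair of the two best actions and on the other entries. Let $1-\omega$ be the third largest entry, with $\omega=1$ if $K=2$. The two best entries are then uniform on $(1-\omega,1)^2$, subject to differing by at least $\Delta$. So the row is a $K\Delta$-duel whenever $\omega\ge1/K$. Furthermore,
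$$\mathsf P_\Delta(\omega<1/K)\le\frac{\binom K3K^{-3}}{(1-\Delta)^K}\le\frac{1/6}{9/10}<\frac15.$$
By Hoeffding's inequality, at least $n/2$ rows have $\omega\ge1/K$, except with probability $e^{-n/6}$. Conditioning further on all rows but $\lceil n/2\rceil$ of these shows that $\mathsf P_\Delta$ is $(\lceil n/2\rceil,K\Delta,e^{-n/6})$-contested.

Let $\ell\le\alpha$ and $L=\log(e/\alpha)\le1+c_0n$. Then $\Psi(p+\ell)\le\Psi(\min\{1,p+\alpha\})\le(p+\alpha)\sqrt L$, and Thm. 4.2 gives
$$p\le3C_1\varepsilon\sqrt L\,(p+\alpha)+3e^{-n/400}.$$
Choose $c_0\le1/800$ small enough that $3.3\,C_1\sqrt{2c_0}\le1/2$.

If $n\ge1/c_0$, then $3C_1\varepsilon\sqrt L\le1/2$, so $p\le6C_1\varepsilon\Psi(\alpha)+6e^{-n/400}$. The last term is at most $6\alpha e^{-n/800}=O(\varepsilon\Psi(\alpha))$.

If $n<1/c_0$, then $\varepsilon\Psi(\alpha)\ge c_0^{3/2}/e$, and the claim follows from $p\le1$. ∎

**Proof of Corollary 4.3.** We apply the second version of Thm. 4.2 and use $\Psi\le1$.

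(a) Condition on the mixture component, and then on the pair of best actions and the other entries in each row. The two remaining entries are i.i.d. from the law of the row, restricted to values above the third largest entry (unrestricted if $K=2$). The quantile function of an atomless law is strictly increasing, so each row is a $0$-duel. The prior is $(n,0,0)$-contested.

(b) Write $\mu=\bar\mu+\zeta+b_0\zeta'$. Here $\bar\mu$ is the mean, $\zeta'$ is standard Gaussian, and $\zeta$ is an independent centered Gaussian with covariance eigenvalues at most $b_1^2$.

By the chi-square tail bound, $\|\zeta\|_2^2\le2b_1^2nK$ except with probability $(2/e)^n$. In that case, at least half the rows of $\bar\mu+\zeta$ have all entries bounded by $3b_1\sqrt K$ in absolute value.

Given $\zeta$, the entries of $\mu$ are independent. In those rows, each has density at least
$$h(t)=\min_{|s|\le3b_1\sqrt K}\ \frac{e^{-(t-s)^2/(2b_0^2)}}{b_0\sqrt{2\pi}}.$$
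Let $\lambda=(\int h)^K>0$, which depends only on $K$ and $b_1/b_0$. Independently for each such row, we can generate it so that with probability $\lambda$ its entries are i.i.d. with density $h/\int h$.

By the Chernoff bound, at least $\lambda n/4$ rows are generated this way, except with probability $e^{-\lambda n/16}$. Condition on which rows these are and on the entries of all other rows, and argue as in (a). The prior is $(\lceil\lambda n/4\rceil,\,0,\,(2/e)^n+e^{-\lambda n/16})$-contested. ∎

**Proof of Proposition 2.1.** Let $\mu$ and $\mu'$ satisfy Asm. 1–2, with the same optimal policy $\pi$ and with $\mu_\pi=\mu'_\pi$. Write $\mu=\phi^{\mathsf T}\theta$, where $\phi\in\Phi$ is HLS and $\theta\in\mathcal B_\phi$.

This model fits $\mu'$ exactly along $\pi$. By Asm. 2 for $\mu'$, the representation $\phi$ is realizable for $\mu'$, say $\mu'=\phi^{\mathsf T}\theta'$. Then $\theta-\theta'$ is orthogonal to the spanning vectors $\phi(x,\pi(x))$, so $\mu=\mu'$.

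Thus, for each optimal policy, $n$ entries of the table determine the other $n(K-1)$. Fubini's theorem and a union over the finitely many policies complete the proof. ∎
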